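# Selective Prediction under Unknown Availability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster watches an arbitrary sequence of $n$ bounded numbers and, once, predicts the average of a window that it chooses. A prediction may start only in certain slots. Existing guarantees require the set of these slots in advance. We determine what is possible when the set is revealed one slot at a time. We prove that the problem is equivalent to an online covering program that involves no data, up to universal constants and for all sets simultaneously. The optimal competitive ratio against a forecaster that knows the set is $\Theta(\sqrt{\log n})$. Given only a lower bound $h$ on one parameter of the set, its depth, the minimax squared error is $\Theta(1/(1+(h-\log\log n)_+))$, whereas advance knowledge gives $\Theta(1/h)$. We also find the optimal consistency–robustness tradeoff for an untrusted estimate of the depth, and the optimal ratio $\Theta(\log\log n)$ for independently available slots. The algorithm extends to selective learning.

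## 1 Introduction

Accurate forecasting is possible without any assumption on the data, provided that the forecaster may choose when to predict and how far ahead. Drucker [1] showed that the average of a self-chosen window of any sequence in $[0,1]^n$ can be predicted with expected squared error $O(1/\log n)$. Qiao and Valiant [2] proved that this rate is optimal.

A forecaster often cannot act whenever it likes. Liu and Qiao [4] therefore studied prediction with limited selectivity, in which a window may start only in a given set of slots. Their forecaster receives the whole set beforehand and uses it to locate a stretch where the permitted slots are evenly spread. However, opportunities to act are often unannounced. A market may be halted, or the link to a sensor may fail. This leads to the following question: *how well can one predict without knowing when prediction will be permitted?*

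Two difficulties arise. The forecaster has only one prediction, and a better stretch may come later. Moreover, the known guarantees average over an entire stretch, so many stretches that start well and end early can draw the forecaster into a poor prediction. To our knowledge, no nontrivial guarantee was known in this setting. We answer the question up to constant factors, with four contributions.

*First*, we prove that the problem is equivalent to an online covering program (Theorem 1). Primal solutions become forecasters, and dual solutions become hard data sequences. This characterizes every achievable error profile.

*Second*, we give an online algorithm with competitive ratio $O(\sqrt{\log n})$ and a matching lower bound for all randomized forecasters (Theorem 2).

*Third*, we determine the value of one number of advice. With a valid lower bound on the depth of the set, hiding the set costs an additive $\log\log n$ in depth, and this loss is unavoidable (Theorem 3). For advice that may be wrong, we find the optimal tradeoff between consistency and robustness (Theorem 4).

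*Finally*, we treat independently available slots with arbitrary probabilities (Theorem 5), and we extend the algorithm to choosing among $K$ models (Theorem 6).

Sections 2 and 3 cover earlier work and the model. Sections 4 and 5 present the algorithms without and with advice, and Section 6 gives the extensions. Limitations and conclusions are in Sections 7 and 8. Section 9 and the appendices contain the remaining proofs.

## 2 Related Work

***Unrestricted Selective Prediction.*** When every slot is permitted, the optimal squared error is $\Theta(1/\log n)$ [1], [2]. For selective learning with $K$ models, the hybrid exponential weights algorithm of [3] has excess risk $O((\log\log n+\log\log K)/\log n)$. We use the rule of [1], which predicts a window by the preceding one. Theorem 6 uses the telescoping over scales from [3].

***Limited Selectivity.*** The closest work is [4]. The permitted slots cut time into blocks of lengths $l_1,l_2,\dots$, and the *approximate uniformity* is
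$$\widetilde U=\max_{i\le j}\frac{l_i+\dots+l_j}{\max\{l_i,\dots,l_j\}}.$$
For a known set of $m$ slots, [4] proves an upper bound of $O(1/\log\widetilde U)$ and a lower bound of $\Omega(\max\{1/\widetilde U^2,1/\log m\})$. These bounds match for certain random sets with piecewise monotone probabilities. Our forecaster is not given the set. Our hard sequences are hierarchical, as are those of [2], [4], but they must also reveal nothing about future availability.

***Online Algorithms.*** Online covering programs, and their rounding by one random threshold, are standard [5]. Covering reformulations over an ON/OFF state that is revealed slot by slot appear in transmission scheduling [6], [7], and we use the same availability model. Our stake update resembles Page's cumulative sum rule [8]. Our choice of a square-root target resembles the reservation price in online search [9]. The notions of consistency and robustness come from [10].

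## 3 System Model and Problem Formulation

***System Model.*** There are $n\ge4$ slots, and $n$ is known. An adversary fixes data $x\in[0,1]^n$ and an *availability pattern* $s\in\{0,1\}^n$. Slot $t$ is ON if $s(t)=1$ and OFF otherwise.

At the start of slot $t$, the forecaster learns $s(t)$. If the slot is ON, it may choose a length $1\le w\le n-t+1$ and a value $\hat\mu\in[0,1]$. The game then ends with loss
$$\Big(\hat\mu-\frac1w\sum_{u=t}^{t+w-1}x_u\Big)^2 .$$
If it makes no forecast, it observes $x_t$ and moves on. A forecaster that never forecasts pays $1/4$, the loss guaranteed by guessing $1/2$. Forecasters may be randomized and may adapt to everything they have seen.

***Problem Formulation.*** Let $\mathrm{err}_A(s)\le 1$ be the supremum over $x$ of the expected loss of forecaster $A$, and let
$$OPT(s)=\inf_A\mathrm{err}_A(s).$$
Here $A$ may be tailored to $s$. Thus, if $s$ has an ON slot, $OPT(s)$ is the minimax error in the model of [4]. A forecaster is *$\beta$-competitive* if $\mathrm{err}_A(s)\le\beta\cdot OPT(s)$ for every $s$.

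Throughout, $\log$ is binary, $(u)_+=\max\{u,0\}$, and hidden constants are universal. We write $m$ for the number of ON slots and $\mathcal F_t$ for the information in $s(1),\dots,s(t)$.

## 4 Robust Online Algorithm

We first remove the data from the problem. We then solve the resulting covering program online.

### 4.1 Problem Reformulation

A *cell* is an interval $\{i2^j+1,\dots,(i+1)2^j\}$ contained in $\{1,\dots,n\}$. Let $a(Q)$ be the first slot of cell $Q$. A cell is *occupied* if it contains an ON slot, and *split* if both of its halves are occupied. *Level $k$* of $Q$ consists of its subcells of size $2^{-k}|Q|$. Define the *depth* of a cell and of a pattern by
$$H_s(Q)=\sum_{R\subseteq Q\text{ occupied}}\frac{|R|}{|Q|},\qquad H(s)=\max_Q H_s(Q).$$
Thus $H_s(Q)$ adds up the occupied fractions of all levels of $Q$. It is a dyadic Carleson packing sum.

**Observation 1.** *An interval of $w$ slots starting at $t$ contains a cell $Q$ with $|Q|>w/4$ and $t\le a(Q)<t+|Q|$.*

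To see this, take the largest $j$ with $2^{j+1}-1\le w$, and the first cell of size $2^j$ that starts at or after $t$.

**Lemma 1.**

*(a) For real $b\ge1$, we have $\sum_{k\ge0}\min\{1,b2^{-k}\}\le\log b+2$. Hence a cell with $b\ge1$ ON slots has depth at most $\log b+2$.*

*(b) $H_s(Q)\le\log|Q|+1$, with equality if every slot of $Q$ is ON.*

*(c) If $s$ has an ON slot, then $H(s)\ge\log\widetilde U-2$.*

*Proof.* Write $\log b=j+\theta$ with $j$ an integer and $\theta\in[0,1)$. The sum in (a) equals $j+1+2^\theta\le j+2+\theta$. Part (b) counts levels. For (c), take a run of blocks attaining $\widetilde U$, and let $l$ be its largest block length. The run contains a cell of size more than $l\widetilde U/4$, and every subcell of size at least $l$ is occupied. ∎

A *covering policy* places a stake $\omega_Q\ge0$ on each cell $Q$, knowing only $s(1),\dots,s(a(Q))$. It faces the program
$$\min\ z+\sum_Q\omega_Q\qquad\text{s.t.}\qquad z+\sum_Q\omega_QH_s(Q)\ge1,\quad z\ge0. \tag{1}$$
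The slack $z$ is set to its smallest feasible value after slot $n$. Let $\mathrm{cost}(s)$ be the resulting objective value.

A *dual solution* is a distribution $\nu$ on patterns, together with a function $y(s)\in[0,1]$, such that
$$\mathbb E_\nu\big[y(s)H_s(Q)\mid\mathcal F_{a(Q)}\big]\le1\quad\text{almost surely, for every cell }Q. \tag{2}$$

**Theorem 1.**

*(i) Every covering policy yields a forecaster $A$ with $\mathrm{err}_A(s)\le19\,\mathrm{cost}(s)$ for all $s$.*

*(ii) For every forecaster $A$ and every dual solution, $\mathbb E_\nu[\mathrm{err}_A(s)]\ge\mathbb E_\nu[y]/2048$.*

*(iii) For every forecaster $A$, some covering policy has $\mathrm{cost}(s)\le2048\,\mathrm{err}_A(s)$ for all $s$.*

The proof is in Section 9. For (i), a stake $\omega_Q$ buys forecasts of total probability about $\omega_QH_s(Q)$, while almost orthogonality keeps their total expected loss at $O(\omega_Q)$. For (ii), the adversary overwrites cells with random bits, and (2) ensures that smaller cells do not erase too much of a larger one. Part (iii) follows by strong duality.

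Two consequences are used repeatedly. For integers $0\le k\le\log n$, let $s_k$ be the pattern in which exactly the first $2^k$ slots are ON. By Lemma 1, $k+1\le H(s_k)\le k+2$.

**Corollary 1.** *For every $s$,*
$$\frac1{2048(1+H(s))}\le OPT(s)\le\frac{20}{1+H(s)}. \tag{3}$$
*Moreover, let $j\le k$. If $\mathrm{err}_A(s_j)\le\alpha\, OPT(s_j)$ and $\mathrm{err}_A(s_k)\le\alpha' OPT(s_k)$, then*
$$\frac{\alpha}{j+2}+\frac{\alpha'(j+2)}{k+2}\ge c_0,\qquad c_0=\frac1{40960}. \tag{4}$$

*Proof.* A policy tailored to $s$ can stake $1/H(s)$ on a deepest cell. So $OPT(s)\le\min\{1/4,19/H(s)\}\le20/(1+H(s))$. Every policy satisfies $(1+H(s))\,\mathrm{cost}(s)\ge1$, and Theorem 1(iii) gives the lower bound.

For (4), apply Theorem 1(iii) to $A$. The total stake on cells starting by slot $2^j$ is the same under $s_j$ and $s_k$, so it is at most $\mathrm{cost}(s_k)$. Under $s_j$, all other cells have depth zero. Hence $\mathrm{cost}(s_j)+(j+2)\,\mathrm{cost}(s_k)\ge1$. Now use (3). ∎

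### 4.2 Online Algorithm Design and Analysis

Algorithm 1 bets on the right half of a cell after seeing that the left half is split. For each cell size, it doubles the stake after a deep cell and halves it after a shallow one. Stakes start very small, so false starts are cheap. A marker $M$ records the total winning stake, and betting stops once the constraint in (1) is satisfied.

> **Algorithm 1: Double-or-Halve**
>
> **Input:** an integer $g\ge2$, and $s$ revealed online.
>
> **Init.:** $i\leftarrow0$, $M\leftarrow0$, and all $W_j$ and $\omega_Q$ are $0$.
>
> **For** $t=1,\dots,n$:
>
> 1. Suppose that $M<2/g$ and that $t=a(R)$, where $R$ is the right half of a cell whose left half is split. Then set $i\leftarrow i+1$ and bet
> $$\omega_R\leftarrow\max\Big\{W_{\log|R|},\ \frac1{g\,i(i+1)}\Big\}.$$
> 2. At the end of slot $t$, settle each bet on a cell $R$ that ends at $t$.
>    - If $H_s(R)\ge g/2$, the bet *wins*: set $W_{\log|R|}\leftarrow2\omega_R$ and $M\leftarrow M+\omega_R$.
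>    - Otherwise it *loses*: set $W_{\log|R|}\leftarrow\omega_R/2$.

Let $A_g$ be the forecaster obtained from Algorithm 1 through Theorem 1(i). For $m\ge1$, put
$$\ell(m)=\log\log(2m)+4 .$$

**Lemma 2.** *Algorithm 1 always stakes at most $10/g$ in total. If $H(s)\ge16g+\ell(m)$, then $z=0$, and hence $\mathrm{err}_{A_g}(s)\le190/g$.*

Appendix A gives the proof. Its main step shows that a deep cell has a level with many occupied subcells, most of which are dense. On that level, wins outnumber losses by enough to raise a stake from $1/(gm^2)$ to order $1/g$.

**Theorem 2.** *For every $g\ge2$, the forecaster $A_g$ is $O(g+(\log n)/g)$-competitive. In particular, $g=\lceil\sqrt{\log n}\rceil$ gives ratio $O(\sqrt{\log n})$. Every forecaster has competitive ratio $\Omega(\sqrt{\log n})$.*

*Proof.* If $H(s)\ge16g+\ell(n)$, then Lemma 2 and (3) bound the ratio by $O(H(s)/g)=O((\log n)/g)$. Otherwise, (3) bounds it by $2048(1+16g+\ell(n))$. The upper bound follows, since $\ell(n)=O(\sqrt{\log n})$ and $g+(\log n)/g\ge2\sqrt{\log n}$. For the lower bound, use (4) with $\alpha=\alpha'$, $k=\lfloor\log n\rfloor$ and $j=\lfloor\sqrt k\rfloor$. ∎

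**Remark 1.** Suppose that $n$ is a power of two and at least a fraction $\theta$ of the slots are ON. Every level of the whole horizon then has occupied fraction at least $\theta$, so $H(s)\ge\theta\log n$. By Lemma 2, the $O(1/\log n)$ rate of [1] survives even if an adversary switches off 99% of the slots without notice.

## 5 Learning-augmented Online Algorithm

Past experience may give an estimate of the depth even when the pattern itself cannot be predicted. We consider first reliable advice and then untrusted advice.

### 5.1 Reliable Advice

**Theorem 3.** *For $1\le h\le\log n$,*
$$\inf_A\ \sup_{s:\,H(s)\ge h}\mathrm{err}_A(s)=\Theta\Big(\frac1{1+(h-\log\log n)_+}\Big).$$

Appendix B gives the proof. The upper bound comes from Lemma 2. For the lower bound, a long run of ON slots is hidden among polynomially many runs of memoryless length.

**Remark 2.** The result can also be stated through the measure of [4]. For $1\le U\le n/4$, the minimax error over hidden patterns with $\widetilde U\ge U$ is
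$$\Theta\Big(\frac1{\log(2+U/\log n)}\Big).$$
The upper bound follows from Lemma 1(c). For the lower bound, the hard patterns for $h=\log U+2$ contain at least $2U$ consecutive ON slots, so they have $\widetilde U\ge U$. Thus the $O(1/\log U)$ guarantee of [4] needs only the number $U$ once $U\ge(\log n)^{1+\epsilon}$ for a fixed $\epsilon>0$. When $U=O(\log n)$, constant error is unavoidable.

### 5.2 Untrusted Advice

Advice $\hat h$ is *accurate* for $s$ if $\hat h\le H(s)\le2\hat h$. Given $\hat h$, a forecaster is *$\gamma$-consistent* if $\mathrm{err}_A(s)\le\gamma\, OPT(s)$ whenever the advice is accurate. It is *$\beta$-robust* if it is $\beta$-competitive on all patterns.

For a parameter $\gamma\ge1$, our algorithm runs $A_g$ with
$$g=\max\{2,\lfloor\theta/32\rfloor\},\qquad\theta=\max\big\{\hat h/\gamma,\ \min\{\hat h,\sqrt{\log n}\}\big\}.$$

**Theorem 4.** *Let $2\ell(n)+64\le\hat h\le\log n$, and put*
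$$\beta(\gamma)=\frac{\hat h}{\gamma}+\sqrt{\log n}+\frac{\log n}{\hat h}.$$
*The algorithm above is $O(\gamma)$-consistent and $O(\beta(\gamma))$-robust. If $1\le\gamma\le c_0\hat h/2$, then every $\gamma$-consistent and $\beta$-robust forecaster has $\beta=\Omega(\beta(\gamma))$.*

Appendix C derives this from Lemma 2 and inequality (4). Larger values of $\gamma$ need no separate treatment, because (3) makes every forecaster $O(\hat h)$-consistent.

## 6 Extensions

### 6.1 Random Availability

Suppose that slot $t$ is ON with a known probability $p_t$, independently of the other slots. The data may still depend on the realized pattern. Put $\bar H=\mathbb E[H(s)]$ and $\bar m=2+\sum_tp_t$.

**Theorem 5.** *Let $g=\max\{2,\lfloor\bar H/64\rfloor\}$. For all $p_1,\dots,p_n$,*
$$\mathbb E[\mathrm{err}_{A_g}(s)]\le O(1+\log\log\bar m)\cdot\mathbb E[OPT(s)].$$
*The factor is $O(1)$ if $\bar H\ge4\log\log\bar m+128$. For all large $n$, there are probabilities for which every forecaster has a factor of $\Omega(\log\log n)$.*

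The proof, in Appendix D, shows that the depth rarely falls below half of its mean.

**Remark 3.** The matching average-case bounds of [4] assume that $p$ consists of $k$ monotone pieces and that $\sum_tp_t=\Omega((k\log^2n)^{1+c})$ for a fixed $c>0$. Their estimate of $\widetilde U$ then makes $\bar H$ of order $\log\bar m$, so our factor is constant. Theorem 5 needs no monotonicity, and the forecaster does not see the realized set in advance.

### 6.2 Selective Learning

Now let $x_t\in[0,1]^K$ list the losses of $K\ge2$ models. In an ON slot, the learner may choose a window and a model. It pays that model's average loss on the window, minus the smallest average loss of any model there. It pays $1$ if it never chooses.

**Theorem 6.** *Every covering policy yields a learner with expected excess risk $O(\log\log n+\log\log K)\cdot\mathrm{cost}(s)$ for all $s$ and $x$. In particular, if $H(s)\ge16g+\ell(m)$, then Algorithm 1 gives excess risk*
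$$O\Big(\frac{\log\log n+\log\log K}{g}\Big).$$

Appendix E gives the proof. On the patterns of Remark 1, this is the rate that [3] obtains when every slot is available.

## 7 Limitations

***Limitations in the Model.*** The horizon is known, the adversary is oblivious, and the data remain visible in OFF slots. We do not treat outages that also hide the data.

***Limitations in the Guarantees.*** The constants are large, and we have not optimized them. Theorem 4 assumes advice of at least about $2\log\log n$. Theorem 6 is only an upper bound, so the optimal competitive ratio for selective learning remains open.

## 8 Conclusion

Selective prediction under unknown availability is equivalent to an online covering program. The price of not knowing the permitted slots is a factor of $\Theta(\sqrt{\log n})$ in general, and $\Theta(\log\log n)$ when slots are independent. With a valid lower bound on the depth, it is an additive $\log\log n$ in depth. It would be interesting to find a similar equivalence for other loss functions.

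## 9 Proof of Theorem 1

We begin with a standard almost-orthogonality estimate and then prove the three parts in order. For an occupied cell $R$, let $t_R$ be its first ON slot. Define a function on $\mathbb Z$ by
$$\psi_R=|R|^{-1/2}\big(\mathbf 1_{[t_R,\,t_R+|R|)}-\mathbf 1_{[t_R-|R|,\,t_R)}\big).$$

**Lemma 3.** *For every finitely supported $f:\mathbb Z\to\mathbb R$, we have $\sum_{R\text{ occupied}}\langle f,\psi_R\rangle^2\le70\|f\|_2^2$.*

*Proof.* Let $w=|R|\ge w'=|R'|$. The function $\sqrt w\,\psi_R$ is a combination of the step functions $\mathbf 1_{[u,\infty)}$ at $u=t_R-w,\ t_R,\ t_R+w$, with coefficients $-1,2,-1$. The inner product of $\psi_{R'}$ with $\mathbf 1_{[u,\infty)}$ is at most $\sqrt{w'}$ in absolute value. It vanishes unless $|u-t_{R'}|<w'$. Therefore
$$|\langle\psi_R,\psi_{R'}\rangle|\le\sqrt{w'/w}\sum_{i=-1}^1(2-|i|)\,\mathbf 1\{|t_R+iw-t_{R'}|<w'\}.$$

Fix $i$, one of the two cells, and the size of the other. The indicator confines the first ON slot of the other cell to fewer than $2w'$ consecutive slots. This leaves at most three choices for that cell. Hence every absolute row sum of the Gram matrix is at most
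$$12\sum_{d\in\mathbb Z}2^{-|d|/2}=12(3+2\sqrt2)<70 .$$
This bounds its largest eigenvalue and proves the lemma. ∎

***Proof of part (i).*** Consider a cell $Q$ and an occupied subcell $R$ that contains neither endpoint of $Q$. For each such pair, create an *offer* in slot $t_R$ with *mass* $\omega_Q|R|/|Q|$. The offer predicts the average on $[t_R,t_R+|R|)$ by the average on $[t_R-|R|,t_R)$. Both intervals lie in $Q$. The offer and its mass are known in slot $t_R$.

Draw $\xi$ uniformly from $(0,1)$. List the offers in time order, and execute the first one at which the cumulative mass reaches $\xi$. Each offer is executed with probability at most its mass.

The loss of the offer for $R$ is $\langle x,\psi_R\rangle^2/|R|$. Since $\psi_R$ has sum zero and is supported in $Q$, we may replace $x$ by $(x-\frac12)\mathbf 1_Q$. By Lemma 3, the offers belonging to $Q$ contribute at most
$$\frac{\omega_Q}{|Q|}\cdot70\cdot\frac{|Q|}4=17.5\,\omega_Q$$
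to the expected loss.

The subcells that contain an endpoint of $Q$ have total size less than $3|Q|$. The total mass is therefore at least $\sum_Q\omega_Q(H_s(Q)-3)$. By (1), the probability of making no forecast is at most $z+3\sum_Q\omega_Q$. Thus
$$\mathrm{err}_A(s)\le17.5\sum_Q\omega_Q+\frac14\Big(z+3\sum_Q\omega_Q\Big)\le19\,\mathrm{cost}(s).\qquad∎$$

***Proof of part (ii).*** Draw $s\sim\nu$, and let $V_t=\mathbb E[y\mid\mathcal F_t]$. Call a cell $R$ *armed* if some slot in $(a(R)-|R|,\,a(R)]$ is ON. This event is determined by $\mathcal F_{a(R)}$.

Give each cell an independent uniform variable $\xi_R\in[0,1]$ and an independent fair bit $B_R$. A cell *fires* if it is armed and $\xi_R\le V_{a(R)}/8$. Set $x_u=B_R$ for the smallest fired cell $R$ containing $u$, and set $x_u=0$ if there is none.

Let $\mathcal G_t$ be generated by $\mathcal F_t$, the forecaster's randomness, and all $(\xi_R,B_R)$ with $a(R)<t$. It determines $x_1,\dots,x_{t-1}$, and hence the decision in slot $t$. The added variables are independent of $s$, so $V_t$ is a martingale for $\mathcal G_t$.

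We first bound how much of a cell is overwritten. For a cell $Q$, let $v_Q$ be the fraction of its slots that lie in no fired proper subcell. If $R\subseteq Q$ is armed, then $R$ contains $a(Q)$, or $R$ is occupied, or its left neighbor of the same size is an occupied subcell of $Q$. Consequently,
$$\sum_{R\subseteq Q\text{ armed}}\frac{|R|}{|Q|}\le2+2H_s(Q).$$
A union bound, the tower property and (2) give
$$\begin{aligned}
\mathbb E[1-v_Q\mid\mathcal G_{a(Q)}]&\le\frac18\sum_{R\subsetneq Q}\frac{|R|}{|Q|}\,\mathbb E\big[V_{a(R)}\mathbf 1\{R\text{ armed}\}\mid\mathcal F_{a(Q)}\big]\\
&\le\frac18\,\mathbb E\big[y\,(2+2H_s(Q))\mid\mathcal F_{a(Q)}\big]\le\frac12 .
\end{aligned}$$
By Jensen's inequality,
$$\mathbb E[v_Q^2\mid\mathcal G_{a(Q)}]\ge\tfrac14. \tag{5}$$

Now condition on $\mathcal G_t$, and suppose that a forecast of length $w$ is made in slot $t$. Take the cell $Q$ of Observation 1. It is armed because slot $t$ is ON. The window average equals
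$$Z+\mathbf 1\{Q\text{ fires}\}\,\frac{v_Q|Q|}{w}\,B_Q,$$
where $Z$ does not involve $B_Q$.

Since $a(Q)\ge t$, the variables $B_Q$ and $\xi_Q$ are independent of $\mathcal G_t$, of $s$, and of the variables of all other cells. Average first over $B_Q$, using $|Q|>w/4$, and then over $\xi_Q$. Together with (5), this gives
$$\mathbb E[\text{loss}\mid\mathcal G_t]\ge\frac{\mathbb E[\mathbf 1\{Q\text{ fires}\}v_Q^2\mid\mathcal G_t]}{64}=\frac{\mathbb E[V_{a(Q)}v_Q^2\mid\mathcal G_t]}{512}\ge\frac{V_t}{2048}.$$

If no forecast is made, the loss is $1/4\ge V_n/2048$. Let $\tau$ be the slot of the forecast, or $n$ if there is none. Optional stopping gives
$$\mathbb E[\text{loss}]\ge\mathbb E[V_\tau]/2048=\mathbb E[y]/2048 .$$
The pair $(s,x)$ is independent of the forecaster's randomness, so the left side is at most $\mathbb E_\nu[\mathrm{err}_A(s)]$. ∎

***Proof of part (iii).*** Form a finite linear program with a nonnegative stake for each cell $Q$ and each prefix of length $a(Q)$. Add a slack $z(s)\ge0$ for each pattern, and a free variable $u$. Minimize $u$ subject to
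$$z(s)+\sum_Q\omega_Q(s)\le2048\,\mathrm{err}_A(s)+u,\qquad z(s)+\sum_Q\omega_Q(s)H_s(Q)\ge1$$
for all $s$. This program is feasible and bounded.

Let $\nu(s),\mu(s)\ge0$ be the multipliers of the two constraints. The dual requires $\sum_s\nu(s)=1$ and $\mu\le\nu$. For each cell $Q$ and each prefix of length $a(Q)$, it also requires $\sum\mu(s)H_s(Q)\le\sum\nu(s)$, where both sums run over the patterns with that prefix.

Thus $\nu$ and $y=\mu/\nu$, with $0/0=0$, satisfy (2). The dual objective is $\mathbb E_\nu[y]-2048\,\mathbb E_\nu[\mathrm{err}_A]$, which is at most zero by part (ii). By strong duality, some policy attains $u\le0$. ∎

## Appendix A: Proof of Lemma 2

***Total stake.*** Cells of equal size are disjoint, so each bet is settled before the next bet of its size is placed. The $i$-th stake is at most $1/(g\,i(i+1))$ plus a term inherited from the previous bet of the same size, if there is one. That term is twice the previous stake after a win, and half of it after a loss.

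All winning bets that have a successor are settled before the last bet is placed, and $M<2/g$ at that time. The total stake $S$ therefore satisfies
$$S\le\frac1g+2\cdot\frac2g+\frac S2 .$$
This gives $S\le10/g$.

***Feasibility.*** If $M\ge2/g$ at the end, then $\sum_Q\omega_QH_s(Q)\ge Mg/2\ge1$, so $z=0$. Suppose instead that $M<2/g$ throughout. Every eligible bet is then placed, and every winning stake is below $2/g$. By induction,
$$W_j<4/g\quad\text{for all }j\text{ at all times}. \tag{6}$$
Each bet corresponds to a different split cell, and there are at most $m-1$ split cells. Hence every bet has stake at least $1/(gm^2)$.

Take a deepest cell $Q$. Let $o_k$ be the number of occupied cells on its level $k$. Put $f_k=2^{-k}o_k$, with $f_k=0$ for $k>\log|Q|$. Then $f_k$ is nonincreasing, $o_k$ is nondecreasing for $k\le\log|Q|$, and $\sum_kf_k=H(s)$.

Let $b=4\log(2m)$. By Lemma 1(a), the finitely many levels with $o_k<b$ contribute less than $\log b+2=\ell(m)$ to this sum. The other levels form a final segment, and they contribute more than $16g$. If $f_{k+g}<\frac{15}{16}f_k$ held on all of them, they would contribute at most $g\sum_{i\ge0}(15/16)^i=16g$. So some level $k$ satisfies
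$$o_k\ge b\qquad\text{and}\qquad f_{k+g}\ge\tfrac{15}{16}f_k>0 .$$

For each occupied cell $P$ on level $k$, let $X_P$ be the occupied fraction of level $g$ of $P$. The average of these numbers is $f_{k+g}/f_k\ge15/16$. By Markov's inequality, at least $3o_k/4$ of them exceed $3/4$.

Suppose that $X_P>3/4$. Since $g\ge2$, all four quarters of $P$ are occupied. The left half is therefore split, and a bet is placed on the right half $R$. More than half of level $g-1$ of $R$ is occupied, and so the same holds on each of its levels $0,\dots,g-1$. Thus $H_s(R)>g/2$, and the bet wins.

Every bet on level $k+1$ of $Q$ is on the right half of one of the $o_k$ occupied cells. Among these bets, wins therefore exceed losses by at least $o_k/2\ge2\log(2m)$. They are consecutive among the bets of their size, and each stake is at least the current value of the corresponding $W_j$. After the last one is settled,
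$$W_j\ge\frac{2^{2\log(2m)}}{gm^2}=\frac4g .$$
This contradicts (6), so $z=0$. The error bound follows from Theorem 1(i). ∎

## Appendix B: Proof of Theorem 3

We first describe a construction that is also used in Appendix D. Let $r=\lfloor(\log n)/4\rfloor$ and $N=2^r$, and let $L\le\sqrt n$ be a power of two. Number the first $4^r$ cells of size $L$ from zero. Call such a cell a *site* if its number has only the digits $0$ and $1$ in base four. There are $N$ sites. Draw their patterns independently from a common distribution, and turn all other slots OFF.

**Lemma 4.** *Suppose that, for every slot $a$ of a site, the expected number of ON slots from $a$ to the end of the site, given $\mathcal F_a$, is at most $\Gamma$. Then every forecaster satisfies*
$$\mathbb E[\mathrm{err}_A(s)]\ge\frac1{2048(\log(1+\Gamma)+6)} .$$
*If each site is entirely ON with probability at least $N^{-1/2}$, then some site is entirely ON with probability at least $1-e^{-\sqrt N}$.*

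*Proof.* A cell $Q$ of size at most $L$ is unoccupied or lies in a site. Lemma 1(a) and Jensen's inequality give $\mathbb E[H_s(Q)\mid\mathcal F_{a(Q)}]\le\log(1+\Gamma)+2$.

Now let $|Q|>L$. Every second binary digit of a site's number is zero. So, on each level $k$ whose cells are larger than $L$, the occupied fraction is at most $2^{-\lfloor k/2\rfloor}$. These levels contribute at most $4$ to the depth. The other levels contribute the average depth of the subcells of size $L$. By the tower property, its conditional expectation is at most $\log(1+\Gamma)+2$.

Thus the constant $y=1/(\log(1+\Gamma)+6)$ satisfies (2), and Theorem 1(ii) applies. The last claim follows from $(1-N^{-1/2})^N\le e^{-\sqrt N}$. ∎

*Proof of Theorem 3.* Put $d=(h-\log\log n)_+$, and note that $\ell(n)\le\log\log n+5$. If $d\ge37$, apply Lemma 2 with $g=\lfloor(d-5)/16\rfloor$. If $d<37$, the upper bound is trivial.

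For the lower bound, put $k=\lceil h\rceil-1$. The pattern $s_k$ has depth in $[h,h+2]$, so (3) gives error $\Omega(1/h)$. This suffices if $h>2\log\log n$, or if $n$ is below any fixed constant. Assume now that $n$ is large and $h\le2\log\log n$.

Use sites of size $L=2^k\le\log^2n$, and define $q$ by $q^L=N^{-1/2}$. Within a site, each slot is ON with probability $q$ as long as all earlier slots of the site were ON. Otherwise it is OFF. We have $1/(1-e^{-u})\le1+1/u$ for $u>0$, and $\ln N\ge(\log n)/8$ for large $n$. We may therefore take
$$\Gamma=\frac1{1-q}\le1+\frac{2L}{\ln N}\le1+16\cdot2^d .$$

Lemma 4 gives expected error at least $1/(2048(d+11))$. Patterns with no entirely ON site contribute at most $e^{-\sqrt N}$ to this expectation. For large $n$, that is less than half of the bound. So some pattern with an entirely ON site has error $\Omega(1/(1+d))$. Its depth is at least $k+1\ge h$. ∎

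## Appendix C: Proof of Theorem 4

***Upper bound.*** Since $\theta\le\hat h$ and $\hat h\ge64$, we have $\theta/64\le g\le\hat h/32$. Hence $16g+\ell(n)\le\hat h$. When the advice is accurate, Lemma 2 and (3) give ratio $O(\hat h/\theta)=O(\gamma)$. On all patterns, Theorem 2 gives ratio $O(\theta+(\log n)/\theta)=O(\beta(\gamma))$.

***Lower bound.*** Theorem 2 gives $\beta=\Omega(\sqrt{\log n})$. Put $k=\lceil\hat h\rceil-1$, so that the advice is accurate for $s_k$. Applying (4) to $s_k$ and $s_{\lfloor\log n\rfloor}$ gives
$$\frac\gamma{k+2}+\frac{\beta(k+2)}{\lfloor\log n\rfloor+2}\ge c_0 .$$
The first term is at most $c_0/2$, so $\beta=\Omega((\log n)/\hat h)$.

Finally, put $j=\lceil2\beta/c_0\rceil$. If $j>k$, then $\beta=\Omega(\hat h)$. Otherwise, (4) applied to $s_j$ and $s_k$ gives $\gamma(j+2)/(k+2)\ge c_0/2$. Since $\beta\ge1$, we have $j+2=O(\beta)$. In both cases, $\beta=\Omega(\hat h/\gamma)$. ∎

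## Appendix D: Proof of Theorem 5

We use the following result of [11]. Let $Z\ge0$ be a function of independent variables, and let $Z_t$ be a function of all of them except the $t$-th. If $0\le Z-Z_t\le1$ and $\sum_t(Z-Z_t)\le Z$, then for $0<u\le\mathbb EZ$,
$$\Pr[Z\le\mathbb EZ-u]\le\exp\big(-u^2/(2\,\mathbb EZ)\big).$$

***Upper bound.*** Let $Z=H(s)/2$, and let $Z_t$ be its value after slot $t$ is turned OFF. Depth is monotone in the set of ON slots, so $Z\ge Z_t$. Fix a deepest cell $Q$ of $s$. Then $2(Z-Z_t)$ is at most the sum of $|R|/|Q|$ over the subcells $R$ whose only ON slot is $t$. Each such sum is below $2$, and their total over $t$ is at most $H(s)$. Both conditions hold, so
$$\Pr[H(s)\le\bar H/2]\le e^{-\bar H/16}.$$

Markov's inequality gives $\Pr[m>\bar m^2]\le1/\bar m$. Lemma 1(a) and Jensen's inequality give $\bar H\le\log\bar m+2\le2\bar m$. Also, $\ell(\bar m^2)\le\log\log\bar m+6$.

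Suppose that $\bar H\ge4\log\log\bar m+128$. Then $16g+\ell(\bar m^2)\le\bar H/2$, and Lemma 2 gives
$$\mathbb E[\mathrm{err}_{A_g}(s)]\le\frac{190}g+e^{-\bar H/16}+\frac1{\bar m}=O(1/\bar H).$$
By (3) and Jensen's inequality, $\mathbb E[OPT(s)]\ge1/(2048(1+\bar H))$. The factor is thus $O(1)$. For smaller $\bar H$, it is at most $2048(1+\bar H)=O(1+\log\log\bar m)$.

***Lower bound.*** Use the sites of Appendix B, where $L$ is the largest power of two not exceeding $\sqrt{\log n}$. Turn each slot of a site ON independently with probability $1/L$. Lemma 4 applies with $\Gamma=2$, so every forecaster has expected error $\Omega(1)$.

For large $n$, a site is entirely ON with probability $L^{-L}\ge N^{-1/2}$. Therefore
$$\mathbb E[OPT(s)]\le\frac{20}{\log L+2}+e^{-\sqrt N}=O\Big(\frac1{\log\log n}\Big).\qquad∎$$

## Appendix E: Proof of Theorem 6

Let $\Delta=\lceil\log((\log n+1)^2\ln K)\rceil$. For an occupied cell $R$, let $R^+$ be the part of $R$ from $t_R$ onward. For an unoccupied cell, let $R^+$ be empty. Write $\phi(I)$ for the smallest total loss of a model on a set $I$ of slots.

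Fix a cell $Q$. In each occupied $P\subseteq Q$ with $|P|\ge2^\Delta$, run exponential weights over the $2^\Delta$ cells $R$ on level $\Delta$ of $P$. In round $R$, charge each model its total loss on $R^+$. For $T$ rounds with losses in $[0,1]$, the regret is at most $\sqrt{T\ln K/2}$ [12, Theorem 2.2]. After rescaling, the regret in $P$ is at most
$$|P|\sqrt{\ln K/2^{\Delta+1}}\le\frac{|P|}{\log n+1}.$$

For each occupied round $R$, create an offer in slot $t_R$ with mass $2\omega_Q|R^+|/|Q|$. Its window is $R^+$, and its model is drawn from the current weights of $P$. Select among the offers of all cells $Q$ as in the proof of Theorem 1(i).

***Loss of the offers.*** The sets $R^+$ are disjoint subsets of $P^+$, and losses are nonnegative. So the expected excess risks of the offers in $P$, each multiplied by its window length, add up to at most
$$\phi(P^+)-\sum_R\phi(R^+)+\frac{|P|}{\log n+1}.$$
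Sum over $P$. The terms in $\phi$ telescope, leaving positive terms only on the first $\Delta$ levels of $Q$. These total at most $\Delta|Q|$. The regret terms total at most $|Q|$ by Lemma 1(b). Thus the offers of $Q$ contribute at most $2(\Delta+1)\omega_Q$ to the expected excess risk.

***Mass of the offers.*** An occupied cell that is not split is either a single ON slot or has an unoccupied half. These slots and halves are pairwise disjoint, so such subcells of $Q$ have total size at most $2|Q|$. The split cells on levels $k\ge\Delta$ therefore have total size at least $(H_s(Q)-2-\Delta)|Q|$. Each of them satisfies $|R^+|\ge|R|/2$. Hence the offers of $Q$ have mass at least $\omega_Q(H_s(Q)-2-\Delta)$.

By (1), the learner makes no choice with probability at most $z+(\Delta+2)\sum_Q\omega_Q$. Its expected excess risk is thus at most $(3\Delta+4)\,\mathrm{cost}(s)$. Since $\Delta=O(\log\log n+\log\log K)$, the first claim follows. Lemma 2 gives the second. ∎
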